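# Plan Existence in Linear Time and Shortest Plans in Polynomial Time for Binary Polytrees of Bounded Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman and Domshlak showed that planning with $n$ binary variables, unary operators and a polytree causal graph takes time $O(n^{2\kappa+3})$ when the indegree is bounded by a constant $\kappa$. Giménez and Jonsson extended polynomial solvability to arbitrary indegree, provided that each operator has at most a constant number $k$ of prevail conditions. We strengthen both results. For every fixed $k$, plan existence in this class is decidable in linear time, and a plan can be generated in $O(n^2)$ additional time, which is optimal in the worst case. For every fixed $k$, a shortest plan can be found in polynomial time. So can a cheapest plan, if the operators of each variable have a bounded number of different costs. This last restriction cannot be dropped in general. With arbitrary costs, optimal planning has no polynomial algorithm for $k=4$ unless FPT = W[1], and for $k=5$ it is NP-hard under quasi-polynomial time reductions.

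## 1. Introduction

Propositional planning is hard even when every operator changes a single variable. One way to find easier cases is to restrict the *causal graph*, which records the variables that must be consulted in order to change each variable. A basic result of this kind is due to Brafman and Domshlak (2003). If the variables are binary and the causal graph is a polytree of indegree at most $\kappa$, then a plan can be found, or shown not to exist, in time $O(n^{2\kappa+3}2^{2\kappa+2})$.

Without the bound on the indegree the problem is NP-complete (Giménez & Jonsson, 2008). The theorem has nevertheless been extended in two directions. Call an instance *$k$-dependent* if each operator has at most $k$ conditions on variables that it does not change, and let $\mathbf P(k)$ be the class of $k$-dependent instances with binary variables, unary operators and a polytree causal graph. Giménez and Jonsson (2012) showed that plan generation for $\mathbf P(k)$ is polynomial for each fixed $k$. Katz and Domshlak (2008) showed that *cost-optimal* planning is polynomial for bounded indegree, and also for $\mathbf P(1)$.

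To our knowledge, two questions have remained open. Must the degree of the polynomial grow with $\kappa$ or $k$? And is optimal planning for $\mathbf P(k)$ polynomial for every fixed $k$? We answer both.

- Plan existence for $\mathbf P(k)$ is decidable in time $f(k)\cdot\|\Pi\|$, where $\|\Pi\|$ is the size of the instance and $f$ is computable. For indegree $\kappa$, the factor $f(k)$ can be replaced by $2^{O(\kappa^2\log(\kappa+1))}$. Generating a plan takes $O(kn^2)$ additional time (Theorem 1).

- For fixed $k$ and $r$, cost-optimal planning for $\mathbf P(k)$ is polynomial when the operators of each variable have at most $r$ different costs. In particular, shortest plans can be found in polynomial time for every fixed $k$ (Theorem 2).

- Unless FPT = W[1], the exponent in the preceding result must depend on both $k$ and $r$, and optimal planning for $\mathbf P(4)$ with arbitrary costs is not polynomial. For $\mathbf P(5)$ with arbitrary costs, optimal planning is NP-hard under quasi-polynomial time reductions (Theorems 3 and 4).

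The constants that our proofs give for general $k$ are enormous, so the algorithms are of theoretical interest. We do not settle optimal planning with arbitrary costs for $k=2$ and $k=3$.

Section 2 sets up the formalism. Section 3 contains the algorithms and Section 4 the lower bounds. Section 5 compares the results and techniques with earlier work, and Section 6 concludes. Appendix A states the external results that we use, and Appendix B contains the two longer proofs.

## 2. Basic Formalism and Causal Graphs

An instance is a tuple $\Pi=\langle\mathcal V,\Lambda,Init,Goal\rangle$ with the following components.

- $\mathcal V$ is a set of $n$ variables with domain $\{0,1\}$.
- $Init$ is the initial state. After renaming values, we may assume that it is all zero.
- $Goal$ is a partial assignment to $\mathcal V$.
- $\Lambda$ is a set of operators. Each operator $A$ affects one variable, which it either *raises* from 0 to 1 or *lowers* from 1 to 0. This is its *direction*. It also has a *prevail condition* $\mathsf{prv}(A)$, a consistent set of literals on other variables that must hold when $A$ is applied. We say that $A$ *mentions* these variables.

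We write $\Lambda_v$ for the operators affecting $v$. The instance is $k$-dependent if $|\mathsf{prv}(A)|\le k$ for all $A$, where we take $k\ge1$.

A plan is a sequence of operators that is applicable in $Init$ and ends in a state satisfying $Goal$. In optimal planning each operator has a nonnegative integer cost $c(A)$, written in binary, and we minimize the total cost of the plan. An instance has *$r$ costs per variable* if $c$ takes at most $r$ values on each $\Lambda_v$. These values may differ from one variable to another.

The size $\|\Pi\|$ counts variables, operators and literals. Running times refer to a RAM with words of logarithmic length.

### 2.1 Causal Graphs and Runs

The causal graph has an edge $(w,v)$ whenever an operator in $\Lambda_v$ mentions $w$. Then $w$ is a *parent* of $v$, and $v$ is a *child* of $w$. The graph is a *polytree* if it has no cycle, even when directions are ignored. We do not require it to be connected.

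A *run* of $v$ is a possibly empty sequence $\rho$ of operators from $\Lambda_v$ whose odd entries raise $v$ and whose even entries lower it. The run is *admissible* if $Goal$ leaves $v$ unspecified or assigns it the value $|\rho|\bmod 2$.

For another variable $w$, write down 0, followed by the values that the entries of $\rho$ require of $w$, in order. The number of value changes in this list is the *demand* $d_w(\rho)$. Observe that $d_w(\rho)\le|\rho|$, that passing to a prefix does not increase demands, and that the last value in the list is $d_w(\rho)\bmod 2$.

A family $(\rho_v)_{v\in\mathcal V}$ of runs is *coherent* if all its runs are admissible and

$$d_w(\rho_v)\le|\rho_w|\qquad\text{for every edge }(w,v). \tag{1}$$

The next two lemmas restate facts that underlie the earlier algorithms for polytrees. We prove them in the form that we need.

**Lemma 1** *In an instance of $\mathbf P(k)$, a family of runs is coherent if and only if it consists of the restrictions of some plan to the sets $\Lambda_v$. Such a plan can be computed from the family in time $O(n+k\sum_v|\rho_v|)$.*

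**Proof:** In a plan, $w$ starts at 0 and takes the values required by $\rho_v$ in order. This gives (1), and admissibility is clear.

Conversely, take a coherent family. Let $A$ be an entry of $\rho_v$ that mentions $w$, and let $p\le|\rho_w|$ be the demand on $w$ of the prefix ending with $A$. Constrain $A$ to follow entry $p$ of $\rho_w$ and to precede entry $p+1$, whenever these exist. Also keep the order within each run. In any total order satisfying these constraints, $w$ has value $p\bmod 2$ when $A$ is reached, as $A$ requires. Hence every such order is a plan.

We show by induction on $n$ that such an order exists. This is trivial if there are no edges. Otherwise, let $u$ be a variable with exactly one neighbor $u'$ in the underlying forest. The numbers $p$ for this edge are nondecreasing along the run of the child, so some interleaving of $\rho_u$ and $\rho_{u'}$ satisfies the constraints between these two runs. Order the entries of all runs except $\rho_u$ by induction. Then insert the entries of $\rho_u$ into the gaps of $\rho_{u'}$ prescribed by that interleaving.

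Thus the constraints are acyclic, and a topological sort produces the plan within the stated time. $\square$

**Lemma 2** *The runs of a coherent family can be replaced by prefixes so that the family remains coherent, every run has length at most $n$, and the total length is at most $n(n+1)/2$.*

**Proof:** Process children before parents. Replace $\rho_v$ by its shortest admissible prefix whose length is at least every demand placed on $v$ by the already shortened runs of its children. Such a prefix exists, since $\rho_v$ itself qualifies. Its length exceeds the largest of these demands (zero if there are no children) by at most one. By induction, the $i$th variable processed receives a run of length at most $i$. $\square$

### 2.2 Example

The following two chains, taken from Giménez and Jonsson (2009a), illustrate the definitions and are used in Section 4.

A *supply chain* of length $B$ has variables $a_1,\dots,a_B$ and no goals. The variable $a_1$ can be raised unconditionally and cannot be lowered. For $i>1$, raising $a_i$ requires $a_{i-1}=0$ and lowering it requires $a_{i-1}=1$. A run of $a_i$ of length $t\ge1$ has demand $t-1$. Therefore $a_B$ can change any number of times up to $B$, and no more.

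A *demand chain* of length $T$, attached to a variable $v=b_0$, has variables $b_1,\dots,b_T$. Raising $b_i$ requires $b_{i-1}=1$ and lowering it requires $b_{i-1}=0$. The goal value of $b_i$ is $(T-i+1)\bmod 2$. Here a run of length $t$ has demand $t$. By downward induction and parity, $b_i$ must change at least $T-i+1$ times. Hence $v$ must change at least $T$ times. If it does, the goals of the chain can be reached with $T(T+1)/2$ operators of the chain, and no fewer.

In particular, solvable instances of indegree one can require plans of length $\Omega(n^2)$.

## 3. Polytree Causal Graphs with Bounded Dependence

By Lemma 1, a run matters only through its length, its demands and its cost. There are two obstacles to searching through the possibilities. A variable may have many parents, and each parent may change up to $n$ times. We proceed as follows.

1. We show that a bounded number of operators can stand in for all operators of a variable, so that only a bounded number of parents are involved.
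2. We show that, for a bounded number of parents, a longest run can be found with a number of arithmetic operations independent of $n$.
3. We combine these two steps into a linear time test for plan existence.
4. We apply the first step to the runs of an optimal plan, and obtain an algorithm for optimal planning.

For a map $\varphi$ on operators, $\varphi(\rho)$ denotes the result of applying $\varphi$ to every entry of $\rho$.

**Lemma 3** *There are computable functions $\gamma$ and $\gamma'$ with the following property. Let $F\subseteq\Lambda_v$ be a set of operators with at most $k$ prevail conditions each, partitioned into at most $q$ classes such that operators in the same class have the same direction. In time $\gamma'(k,q)(1+|F|)$ one can compute a class-preserving map $\varphi:F\to F$ such that $|\varphi(F)|\le\gamma(k,q)$ and, for every run $\rho$ over $F$ and every variable $w$, at least one of the following holds:*

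*(i) $d_w(\varphi(\rho))\le d_w(\rho)$;*

*(ii) $d_w(\varphi(\rho))=1$, and some operator of $F$ requires $w=1$.*

**Proof:** A *stem* is a pair $(i,S)$, where $i$ is a class and $S$ is a set of literals. An operator $A\in F$ *matches* the stem if it belongs to class $i$ and $S\subseteq\mathsf{prv}(A)$. We maintain a set $\mathcal S$ of stems such that every operator of $F$ matches a stem in $\mathcal S$, and every stem in $\mathcal S$ is matched by an operator. In particular, stems have at most $k$ literals. Initially $\mathcal S$ contains $(i,\emptyset)$ for each nonempty class $i$.

We work in rounds. At the start of a round, let $C$ be the set of variables occurring in stems, and set $X=C$. Visit the stems one at a time. For the stem $(i,S)$, look for a matching operator $A$ such that $\mathsf{prv}(A)\setminus S$ has no literal on a variable of $X$. If there is one, make it the *representative* of the stem and add the variables it mentions to $X$. Each stem and its representative together account for at most $k$ variables, so $|X|\le k|\mathcal S|$ throughout.

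Suppose that the search fails for $(i,S)$. Then every operator matching $(i,S)$ has a literal outside $S$ on a variable of $X$. Replace $(i,S)$ by all stems $(i,S\cup\{x\})$ that are matched by some operator, where $x\notin S$ is a literal on a variable of $X$. This preserves the invariant and adds at most $2k|\mathcal S|$ stems. Discard the representatives and start a new round.

*The number of rounds is bounded.* Associate with $\mathcal S$ the vector $(n_0,\dots,n_k)$, where $n_j$ counts the stems with $j$ literals. Each failed round decreases this vector lexicographically. After $t$ failed rounds its entries sum to at most $q(2k+1)^t$. The finite sequences of vectors with these two properties form a finitely branching tree under the prefix order. The tree has no infinite branch, because the lexicographic order on $\mathbb N^{k+1}$ is a well-order. By König's lemma it is finite, and its height $R(k,q)$ can be computed by exhaustive search.

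Thus some round succeeds after at most $R(k,q)$ failures, and there are never more than $\gamma(k,q)=q(2k+1)^{R(k,q)}$ stems. Each round scans $F$ at most once per stem, which gives the time bound.

*The map.* After the successful round, let $\varphi(A)$ be the representative of some stem matched by $A$. This map preserves classes, so it takes runs to runs of the same length.

Let $w\in C$. Any literal of $\varphi(A)$ on $w$ belongs to the stem, and hence to $\mathsf{prv}(A)$. So the list of values that $\varphi(\rho)$ requires of $w$ is a subsequence of the list for $\rho$, and (i) holds.

Let $w\notin C$. At most one representative mentions $w$, so all the values that $\varphi(\rho)$ requires of $w$ are equal. Then either $d_w(\varphi(\rho))=0$ and (i) holds, or the required value is 1 and (ii) holds. $\square$

The second step rests on the fact that any long run can be imitated by a short run in which a few pairs of adjacent entries are repeated many times.

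**Lemma 4** *Let the operators of $F\subseteq\Lambda_v$ mention at most $m\ge1$ variables in total, and let a bound $b_w\in\{0,\dots,n\}$ be given for each of these variables. In time $2^{O(m^2\log(m+1))}(1+|F|)$ one can compute the maximum length of a run $\rho$ over $F$ with $|\rho|\le n$ and $d_w(\rho)\le b_w$ for all these $w$. One also obtains a description of such a run from which its entries can be listed in constant time each.*

**Proof:** See Appendix B. $\square$

The following procedure computes a description of a run $\sigma_v$ for every variable.

> **Procedure** LONGEST-RUNS$(\Pi)$
>
> For each variable $v$, taking parents before children:
>
> 1. Obtain $F$ from $\Lambda_v$ by removing every operator that requires $w=1$ of a parent $w$ with $|\sigma_w|=0$.
> 2. Apply Lemma 3 to $F$, with the two directions as classes, to obtain $\varphi$.
> 3. Apply Lemma 4 to $\varphi(F)$ with the bounds $b_w=|\sigma_w|$. Call the resulting run $\sigma_v$.
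> 4. If $\sigma_v$ is not admissible, then fail if it is empty, and otherwise delete its last entry.
>
> Succeed if no failure has occurred.

**Theorem 1** *There is a computable function $f$ such that plan existence for $\mathbf P(k)$ is decidable in time $f(k)\cdot\|\Pi\|$. If the indegree is at most $\kappa$, it is decidable in time $2^{O(\kappa^2\log(\kappa+1))}\cdot\|\Pi\|$. In both cases, a plan for a solvable instance can be generated in $O(kn^2)$ additional time.*

**Proof:** If LONGEST-RUNS succeeds, then $(\sigma_v)$ is coherent, and a plan exists by Lemma 1.

Conversely, suppose that a plan exists. By Lemmas 1 and 2 there is a coherent family $(\rho_v)$ with all lengths at most $n$. We show by induction that the procedure does not fail at $v$ and that $|\sigma_v|\ge|\rho_v|$.

For every parent $w$ we have $d_w(\rho_v)\le|\rho_w|\le|\sigma_w|$. In particular, $\rho_v$ uses no operator removed in step 1. The run $\varphi(\rho_v)$ satisfies the bounds of step 3. This is immediate in case (i) of Lemma 3, and in case (ii) step 1 guarantees that $|\sigma_w|\ge1$. So step 3 returns a run of length at least $|\rho_v|$. If that run is not admissible, its length differs in parity from $|\rho_v|$ and is therefore larger. Hence step 4 does not fail, and it leaves $|\sigma_v|\ge|\rho_v|$.

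Step 3 applies Lemma 4 with $m=k\gamma(k,2)$. The work for $v$ is thus at most $1+|\Lambda_v|$ times a computable function of $k$, which gives the first bound. For the second, take $\varphi$ to be the identity and $m=\kappa$.

To generate a plan, carry out the shortening of Lemma 2 on $(\sigma_v)$, listing only the prefixes that are kept. Then apply Lemma 1. The total length is at most $n(n+1)/2$, so this takes time $O(kn^2)$. $\square$

By the example in Section 2.2, the quadratic term is unavoidable when the plan is written out.

We turn to optimal plans. Here the useful operators of a variable depend on how expensive its parents are to change, so we do not fix the representatives in advance. Instead, we use Lemma 3 to limit the search.

**Theorem 2** *For all fixed $k$ and $r$, a cost-optimal plan for a solvable instance of $\mathbf P(k)$ with $r$ costs per variable can be computed in polynomial time. In particular, for every fixed $k$, shortest plans for $\mathbf P(k)$ can be computed in polynomial time.*

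**Proof:** Put $m=k\gamma(k,2r)$. Call a run *narrow* if it has length at most $n$ and has nonzero demand on at most $m$ variables.

*Some optimal plan has only narrow runs.* Take the runs $(\rho_v)$ of an optimal plan. Costs are nonnegative, so by Lemma 2 we may assume that all lengths are at most $n$. For each $v$, let $F$ be the set of operators that occur in $\rho_v$. Partition $F$ by direction and cost into at most $2r$ classes, and apply Lemma 3.

The run $\varphi(\rho_v)$ has the same length and cost as $\rho_v$, and it mentions at most $m$ variables. None of its demands exceeds the corresponding demand of $\rho_v$. Indeed, in case (ii) an operator requiring $w=1$ occurs in $\rho_v$ itself, so $d_w(\rho_v)\ge1$. The new family is therefore coherent, and Lemma 1 turns it into an optimal plan.

*Finding the best narrow runs.* The *signature* of a run consists of its length and its vector of demands. The narrow runs of a variable have at most $(n+1)(n^2+1)^m\le(n+1)^{2m+1}$ signatures.

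The signature of a run determines which operators can be appended to it, namely those whose direction fits the parity of the length. It also determines the new signature. Appending $A$ adds one to the length, and adds one to $d_w$ exactly when $A$ requires of $w$ the value different from $d_w\bmod 2$. Prefixes of narrow runs are narrow. Hence a shortest path computation in an acyclic graph on the signatures finds a cheapest narrow run for every attainable signature.

*Combining the runs.* It remains to choose one admissible signature per variable, subject to (1), with minimum total cost. Each constraint involves the two ends of an edge of the underlying forest. Root each component of this forest arbitrarily and work toward the root. For a variable and one of its signatures, the optimum of its subtree is the cost of that signature plus, for each neighbor below it, the least subtree optimum over the compatible signatures of that neighbor. This takes $n^{O(m)}$ additions and comparisons. Finally, Lemma 1 assembles the chosen runs into a plan. $\square$

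## 4. Optimal Planning with Unbounded Dependence or General Costs

The exponent in Theorem 2 depends on $k$ and $r$, unlike the exponents in Theorem 1. We show that neither dependence can be removed unless FPT = W[1]. All hardness statements refer to deciding whether there is a plan whose cost is at most a given bound.

We reduce from MULTICOLORED CLIQUE (see Appendix A). Let $G$ be a graph whose vertices are partitioned into $\ell\ge3$ colors. Put $g=\binom\ell2$, and let $E_1,\dots,E_g$ be the sets of edges joining the $g$ pairs of colors. We use the following observation.

$(*)$ *Any choice of one edge from each $E_j$ has at least $\ell$ endpoints in total. Some choice has exactly $\ell$ if and only if $G$ has a clique with one vertex of each color.*

Indeed, every color occurs among the endpoints, and if each color contributes only one vertex, then these vertices are pairwise adjacent.

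Call a variable a *switch* if its only operator raises it unconditionally. Both reductions have a switch $z_p$ of cost 1 for each vertex $p$ of $G$, and a central variable $v$ whose operators choose the edges.

**Theorem 3** *Optimal planning for $\mathbf P(k)$ with unit costs is W[1]-hard with parameter $k$.*

**Proof:** Add switches $x_1,\dots,x_g$. For each $j$ and each edge $\{p,p'\}\in E_j$, give $v$ an operator *of index $j$*, which raises $v$ if $j$ is odd and lowers it otherwise. It requires $x_i=1$ for $i\le j$, $x_i=0$ for $i>j$, and $z_p=z_{p'}=1$. Attach a demand chain of length $g$ to $v$. There are no other goals. The instance lies in $\mathbf P(g+2)$.

In a plan, the indices along the run of $v$ never decrease, because switches cannot be lowered. Consecutive indices differ in parity, so they strictly increase. The run has at least $g$ entries, so its indices are exactly $1,\dots,g$, and it chooses one edge from each $E_j$. Every such choice can be realized. If the chosen edges have $t$ endpoints, the shortest plan realizing the choice has length $2g+g(g+1)/2+t$. The theorem follows from $(*)$. $\square$

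This reduction uses long prevail conditions to keep the $g$ choices apart in time. With short conditions, some raising operator and some lowering operator will be compatible, and alternating between these two can change $v$ any number of times. To prevent this, we separate the choices by long blocks of cheap operators, arranged in a binary tree. Each operator refers only to its own block and to at most two others. The costs make it too expensive to omit any block.

**Theorem 4** *(a) Cost-optimal planning for $\mathbf P(4)$ with $r$ costs per variable is W[1]-hard with parameter $r$. Consequently, cost-optimal planning for $\mathbf P(4)$ with arbitrary costs is not polynomial unless FPT = W[1].*

*(b) Cost-optimal planning for $\mathbf P(5)$ with arbitrary costs is NP-hard under reductions that take time $N^{O(\log N)}$ on inputs of size $N$. Consequently, it is not solvable in quasi-polynomial time unless every problem in NP is.*

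**Proof:** See Appendix B. $\square$

The construction uses operators of cost zero, but this is inessential. By Lemma 2, replacing every cost $c$ by $(n^2+1)c+1$, and the bound $K$ by $(n^2+1)K+n^2$, gives an equivalent instance with positive costs.

## 5. Connection with Related Work

### 5.1 Plan Generation with Binary Variables

LONGEST-RUNS keeps the outer structure of the FORWARD-CHECK procedure of Brafman and Domshlak (2003), which determines, from the roots down, how often each variable can change. The difference lies in the work done for a single variable. Their procedure searches a graph indexed by the numbers of changes of all parents, which is the source of the exponent $2\kappa+3$. Lemma 4 replaces that search.

Giménez and Jonsson (2009b) treated $\mathbf P(2)$ and $\mathbf P(3)$ through the same counting problem, and introduced *covers* to study larger $k$. Their journal paper (2012) proves that plan generation is polynomial for every fixed $k$, and linear if the depth of the causal graph is bounded as well. This is the closest earlier work, and Lemma 3 shares its aim of cutting the local problem down to bounded size. Theorem 1 needs no bound on the depth, and its exponents do not depend on $k$.

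The choice between disjoint representatives and a small hitting set in Lemma 3 follows the proof of the sunflower lemma (Erdős & Rado, 1960). Describing a long walk by an Euler trail and an integer program, as in Lemma 4, is a standard technique. Quadratic lower bounds on length, like the one in Section 2.2, are known from tree-structured CP-nets (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004).

### 5.2 Optimal Planning with Binary Variables

Katz and Domshlak (2008) solved optimal planning on polytrees by reducing it to tractable constraint optimization, and the last step in the proof of Theorem 2 follows their approach. Their result for bounded indegree is a special case of that theorem.

**Proposition 1** *An instance with binary variables, unary operators, arbitrary costs and a polytree causal graph of indegree at most $\kappa$ can be transformed in polynomial time, without changing the optimal cost, into an instance of $\mathbf P(\kappa)$ with $2\cdot3^\kappa$ costs per variable.*

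**Proof:** Among the operators with the same variable, direction and prevail condition, keep one of least cost. At most $2\cdot3^\kappa$ operators remain for each variable. $\square$

Their result for $\mathbf P(1)$ allows arbitrary costs and is not implied by Theorem 2. By Theorem 4, it does not extend to $\mathbf P(4)$ unless FPT = W[1].

### 5.3 Multi-valued Variables

For bounded domain size, optimal planning on polytrees is tractable when the depth is bounded (Bäckström, Jonsson, & Ordyniak, 2018), which generalizes a result of Aghighi, Jonsson and Ståhlberg (2015). These results are incomparable with ours. They allow larger domains, whereas we allow arbitrary depth, so that a variable may have to change $\Omega(n)$ times.

## 6. Summary and Future Work

For binary variables, polytree causal graphs and a fixed number of prevail conditions per operator, plan existence is decidable in linear time and shortest plans are computable in polynomial time. Optimal planning remains polynomial with a fixed number of costs per variable. With arbitrary costs and four prevail conditions it is not polynomial, unless FPT = W[1].

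Three questions remain. The first is the complexity of optimal planning for $\mathbf P(2)$ and $\mathbf P(3)$ with arbitrary costs. The second is whether optimal planning for $\mathbf P(k)$ is NP-hard under polynomial time reductions for some fixed $k$. The third is whether the function $f$ of Theorem 1, which we obtain from König's lemma, can be made elementary.

## Appendix A. A Short Review of the Results Used

A parameterized problem is in FPT if it can be solved in time $f(t)N^{O(1)}$, where $t$ is the parameter, $N$ is the input size and $f$ is computable. A W[1]-hard problem is not in FPT unless FPT = W[1]. Hardness is transferred by reductions that run within such a time bound and whose output parameter is bounded by a computable function of $t$.

MULTICOLORED CLIQUE asks whether a graph whose vertices are partitioned into $\ell$ colors has a clique with one vertex of each color. It is NP-hard, and W[1]-hard with parameter $\ell$ (Pietrzak, 2003; Fellows, Hermelin, Rosamond, & Vialette, 2009).

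We also use the *proximity theorem* of Cook, Gerards, Schrijver and Tardos (1986). Let $U$ be an integer matrix with $p$ columns whose subdeterminants are at most $\Delta$ in absolute value. Suppose that $Ux\le b$ has an integer solution and that $\max\{a^{\mathsf T}x:Ux\le b\}$ is finite. Then every optimal solution of this linear program is within $p\Delta$, in every coordinate, of some optimal solution of the corresponding integer program.

## Appendix B. Proofs

**Proof of Lemma 4:** Adding unused variables with bound 0 if necessary, assume that there are exactly $m$ variables. Let $b$ be the vector of bounds. Let $S^+$ and $S^-$ be the sets of assignments in $\{0,1\}^m$ that satisfy the prevail condition of some raising operator and of some lowering operator of $F$, respectively. We compute these sets, with a witnessing operator for each member, in time $2^{O(m)}(1+|F|)$.

*Walks.* A *walk* of length $t\ge0$ is a sequence $s_1,\dots,s_t$ with $s_j\in S^+$ for odd $j$ and $s_j\in S^-$ for even $j$. Its *steps* are the vectors $|s_{j+1}-s_j|\in\{0,1\}^m$ for $1\le j<t$, where absolute values are taken coordinatewise. Its *load* is $s_1$ plus the sum of these $t-1$ vectors. The empty walk has load zero.

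A run yields a walk of the same length whose load is its demand vector: let $s_j$ give each variable the last value required of it by the first $j$ entries, or 0 if there is none. Conversely, replacing the members of a walk by their witnesses gives a run whose demands are at most the load. So we seek a longest walk with length at most $n$ and load at most $b$.

To *pump* a step $\delta=|s_{j+1}-s_j|$ is to replace $s_j,s_{j+1}$ by $s_j,s_{j+1},s_j,s_{j+1}$. This adds $2\delta$ to the load and 2 to the length, and it leaves the set of steps unchanged. Put

$$\Delta=(m+1)!,\qquad L=1+2\cdot4^m+2^{m+1}\Delta.$$

*Claim.* For every walk, a walk with the same length and load can be obtained from a walk of length at most $L$ by repeatedly pumping at most $m+1$ of its steps.

To prove the claim, take a nonempty walk. View it as an Euler trail of a bipartite multigraph on disjoint copies of $S^+$ and $S^-$, with one edge for each pair of consecutive members. Delete parallel edges two at a time until every nonzero multiplicity is 1 or 2. This preserves connectivity and the parities of all degrees, so the remaining multigraph has an Euler trail starting at $s_1$. That trail is a walk $\omega$ of length at most $1+2\cdot4^m$ with the same set of steps. The pair (load, length) of the original walk equals that of $\omega$ plus

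$$2\sum_\delta x_\delta\,(\delta,1), \tag{2}$$

where $\delta$ ranges over the distinct steps and $x_\delta\in\mathbb N$ counts the deleted pairs of edges with step $\delta$.

Suppose that $m+2$ of the numbers $x_\delta$ exceed $\Delta$. The corresponding vectors $(\delta,1)\in\{0,1\}^{m+1}$ are linearly dependent. By Cramer's rule they have a nonzero integer dependence with coefficients of absolute value at most $\Delta$. The coefficients sum to zero, so one of them is negative. Add the coefficients to these $x_\delta$ repeatedly, stopping as soon as one of them is at most $\Delta$. All values stay nonnegative, the sum (2) is unchanged, and fewer values exceed $\Delta$.

We may therefore assume that at most $m+1$ values exceed $\Delta$. Carry out on $\omega$ all the pumps counted by the other values. There are at most $2^m\Delta$ of these pumps, so the resulting walk has length at most $L$. This proves the claim.

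*The algorithm.* A *configuration* records the length $t\le L$ of a walk, its last member (if any), its load $\lambda\in\{0,\dots,L\}^m$, and a set $D$ of at most $m+1$ of its steps. There are $2^{O(m^2\log(m+1))}$ configurations. A breadth-first search finds all attainable ones, with a witnessing walk for each. A transition appends one member and may add the new step, if there is one, to $D$.

For every attainable configuration with $t\le n$ and $\lambda\le b$, solve the integer program

$$\max\sum_{\delta\in D}x_\delta\quad\text{subject to}\quad
\sum_{\delta\in D}x_\delta\,\delta\le\Big\lfloor\frac{b-\lambda}2\Big\rfloor,\qquad
\sum_{\delta\in D}x_\delta\le\Big\lfloor\frac{n-t}2\Big\rfloor,\qquad x\ge0.$$

Every integer solution describes a walk of length $t+2\sum x_\delta\le n$ and load at most $b$. By the claim, the largest length found over all configurations is the required maximum.

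Each program is feasible and bounded. It has at most $m+1$ variables and $2m+2$ inequalities, and its matrix has entries in $\{0,\pm1\}$, so its subdeterminants are at most $\Delta$ in absolute value. We solve the linear relaxation by enumerating its $2^{O(m)}$ bases. By the proximity theorem it then suffices to test $(2(m+1)\Delta+1)^{m+1}=2^{O(m^2\log(m+1))}$ integer points. Every number involved occupies a number of machine words polynomial in $m$. This gives the time bound.

The output is the run of witnesses of the best short walk, with a repetition count attached to at most $m+1$ adjacent pairs. Its entries can be listed in constant time each. $\square$

**Proof of Theorem 4:** We give one construction and apply it to two different trees. Fix a rooted binary tree with $g$ leaves, in which every internal node has a left and a right child. Let $h$ be its height. Associate the leaves with $E_1,\dots,E_g$.

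For a node $u$, let $\mathsf{right}(u)$ be the nearest ancestor that has $u$ in its left subtree. Let $\mathsf{left}(u)$ be the nearest ancestor that has $u$ in its right subtree. Either may be undefined.

The *level* $\mathsf{lev}(u)$ of an internal node is its depth, a number between 0 and $h-1$. Every leaf has level $h$, whatever its depth. Put

$$M=16g+1,\qquad N_u=M^{h-\mathsf{lev}(u)},\qquad c_u=4^{\mathsf{lev}(u)},\qquad T=\sum_uN_u,\qquad K=\sum_uN_uc_u,$$

where the sums run over all $2g-1$ nodes. Every $N_u$ is odd, and $N_u=1$ for leaves.

*The instance.* Besides $v$ and the switches $z_p$, introduce for each internal node $u$ two switches $s_u$ and $e_u$, and a variable $y_u$ that is the last variable of its own supply chain of length $N_u-1$. Attach a demand chain of length $T$ to $v$. There are no other goals. The operators of the chains and of the switches $s_u,e_u$ have cost zero.

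For every node $u$, define

$$\mathsf{pin}(u)=\{\,e_{\mathsf{left}(u)}=1,\ \ s_{\mathsf{right}(u)}=0\,\},$$

omitting a literal if its subscript is undefined. The operators of $v$ are given in Table 1. Each belongs to a node $u$ and has cost $c_u$.

| Node $u$ | Direction | Prevail condition |
|---|---|---|
| internal | raise | $\mathsf{pin}(u)\cup\{s_u=1,\ e_u=0,\ y_u=1\}$ |
| internal | lower | $\mathsf{pin}(u)\cup\{s_u=1,\ e_u=0,\ y_u=0\}$ |
| leaf of $E_j$, one operator per $\{p,p'\}\in E_j$ | raise | $\mathsf{pin}(u)\cup\{z_p=1,\ z_{p'}=1\}$ |

Table 1: The operators of the central variable.

The causal graph is a polytree, and the instance lies in $\mathbf P(5)$. We show that it has a plan of cost at most $K+\ell$ if and only if $G$ has a multicolored clique.

*From a clique to a plan.* Visit the nodes in in-order (left subtree, node, right subtree). Leaves and internal nodes alternate, starting with a leaf. At a leaf, use the operator of the corresponding clique edge. At an internal node $u$, use its two operators alternately, $N_u$ entries in all, starting and ending with the lowering one. The result is a run of $v$ of length $T$ and cost $K$.

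Its demand on $y_u$ is $N_u-1$. The literal $s_u=0$ is required only in the left subtree of $u$, and $e_u=1$ only in the right subtree, so its demands on $s_u$ and $e_u$ are at most 1. It has demand 1 on exactly $\ell$ of the switches $z_p$, and demand 0 on the others. By Lemma 1 and Section 2.2, it extends to a plan of cost $K+\ell$.

*From a plan to a clique.* Take a plan of cost at most $K+\ell$. The demand chain forces $v$ to change at least $T$ times. Let $\rho$ consist of the first $T$ operators of $v$ in the plan, and let $c(\rho)$ be their total cost. Let $n_u$ be the number of entries of $\rho$ that belong to $u$, and call $u$ *used* if $n_u>0$. We prove three statements in turn.

(1) *If two distinct nodes and all their ancestors are used, then all entries of one of the two nodes precede all entries of the other.*

An entry of $u$ requires $s_{\mathsf{right}(u)}=0$, while an entry of $\mathsf{right}(u)$ requires $s_{\mathsf{right}(u)}=1$. Switches are never lowered, so all entries of $u$ precede all entries of $\mathsf{right}(u)$. If $u$ lies in the left subtree of a node $a$, then iterating $\mathsf{right}$ leads from $u$ to $a$ through ancestors of $u$. When these are all used, transitivity shows that all entries of $u$ precede all entries of $a$. In the same way, the switches $e$ show that if $u$ lies in the right subtree of $a$, then its entries follow those of $a$. Taking $a$ to be the lowest common ancestor of the two nodes proves (1).

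(2) *Every internal node is used.*

Otherwise, let $u_0$ be an unused internal node of least level $i<h$. Call a node, and each of its entries, *low* if its level is at most $i$, and *high* otherwise. Low nodes are internal, and all their proper ancestors are used.

Let $H$ be the number of high entries of $\rho$. For a used low node $u$, let $H_u$ be the number of high entries between the first and the last entry of $u$. By (1), these intervals are disjoint for different $u$. So $\sum H_u\le H$, and the interval of $u$ contains no entry of another low node.

Consequently, at least $n_u-1-H_u$ pairs of adjacent entries of $\rho$ both belong to $u$. The two entries of such a pair have opposite directions, so they require opposite values of $y_u$. Since $y_u$ changes at most $N_u-1$ times,

$$n_u\le N_u+H_u. \tag{3}$$

Put $\mu=2\cdot4^i$ and $Q=N_{u_0}c_{u_0}=M^{h-i}4^i\ge M$. A high entry costs at least $2\mu$, and a low node satisfies $-\mu<c_u-\mu<0$. By Eq. 3,

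$$\begin{aligned}
c(\rho)-\mu T
&\ \ge\ \sum_{u\text{ low, used}}(N_u+H_u)(c_u-\mu)+\mu H\\
&\ \ge\ \sum_{u\text{ low, used}}N_u(c_u-\mu)\\
&\ \ge\ \sum_{u\text{ low}}N_u(c_u-\mu)+Q.
\end{aligned}$$

The last inequality holds because the terms of the unused low nodes are negative, and the term of $u_0$ equals $-Q$.

On the other hand, a high node satisfies $N_uc_u=Q\,(4/M)^{\mathsf{lev}(u)-i}\le4Q/M$. There are fewer than $2g$ nodes and $M>16g$, so

$$K-\mu T\ \le\ \sum_{u\text{ low}}N_u(c_u-\mu)+\sum_{u\text{ high}}N_uc_u\ <\ \sum_{u\text{ low}}N_u(c_u-\mu)+\frac Q2 .$$

Subtracting gives $c(\rho)-K>Q/2>8g\ge\ell$. This contradicts the bound on the cost of the plan, and proves (2).

(3) *Every node satisfies $n_u=N_u$.*

By (1) and (2), the entries of each node are consecutive in $\rho$. For an internal node this forces at least $n_u-1$ changes of $y_u$, so $n_u\le N_u$. A leaf has only raising operators, so $n_u\le1=N_u$. Since $\sum n_u=T=\sum N_u$, equality holds everywhere.

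It follows that $c(\rho)=K$ and that $\rho$ chooses exactly one edge from each $E_j$. The plan pays 1 for every endpoint of these edges, so there are at most $\ell$ endpoints. By $(*)$, the graph $G$ has a multicolored clique.

*The two trees.* The instance can be built in time polynomial in the size of $G$ and in $T\le2gM^h$. It has $h+1$ costs per variable.

For part (a), take the tree in which the left child of every internal node is a leaf. Then $\mathsf{right}(u)$ is undefined for every internal node $u$, so all prevail conditions in Table 1 have at most four literals. Here $h=g-1$, so both $T$ and $r=g$ are bounded by computable functions of $\ell$. This is a parameterized reduction to $\mathbf P(4)$ with parameter $r$.

For part (b), take a tree of height $h=\lceil\log_2g\rceil$. Then $T=2^{O(\log^2g)}$, so the reduction takes time $N^{O(\log N)}$ on an input of size $N$. $\square$
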